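# Affine Invariant Sign-Based Outlier Identifiers, and Their Optimal Masking Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Dang and Serfling found that, for outlier detection by halfspace depth, a low false positive rate forces a very low *masking breakdown point* (MBP). We determine how far this can be improved among all affine invariant identifiers that, like halfspace depth, classify a point using only the *directions* from it to the observations. For replacement contamination in dimension $d\ge2$, we characterize the asymptotically attainable pairs of false positive rate and MBP at every absolutely continuous distribution. At the normal model with false positive rate $\alpha$, the optimal MBP is an explicit one-dimensional total variation distance, and a new "solid angle" outlyingness function attains it to within $O_P(d^2/\sqrt N)$ for sample size $N$. For fixed $d$, the optimum has order $1/\log(1/\alpha)$ as $\alpha\to0$. For fixed $\alpha$, it tends to $0.259\ldots$ as $d\to\infty$, whereas the known upper bounds for the halfspace and Mahalanobis spatial identifiers tend to $0$ and $0.146\ldots$. If, however, the MBP must hold at almost every sample, or asymptotically at all normal scale mixtures, then the halfspace identifier is exactly optimal in the class.

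*AMS Subject Classification:* Primary 62G35, Secondary 62H99.

*Key words and phrases:* multivariate analysis; robust; outlier identification; depth functions; multivariate signs.

## 1 Introduction

An outlier identifier should seldom flag a regular observation, and contaminants should not easily make it overlook an extreme one. The first property is measured by the *false positive rate*, the second by the *masking breakdown point* (MBP) of Davies and Gather [6] and Becker and Gather [3].

Dang and Serfling [5] showed that the two can conflict sharply. Let $r_\alpha^2$ be the upper $\alpha$ quantile of $\chi^2_d$. Calibrated to false positive rate $\alpha$ at the normal model, the halfspace identifier has asymptotic MBP at most $\Phi(-r_\alpha)$. This is $0.0012$ for $d=2$ and $\alpha=0.01$, and it decreases exponentially in $d$. The robust Mahalanobis distance and projection identifiers suffer no such conflict. Dang and Serfling suggested that these two may succeed because they need only estimate location and scale, while halfspace depth has a nonparametric objective.

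Later work added swamping breakdown points [19], [21], and treated the breakdown of spatial quantiles [14] and transport quantiles [2], [17]. These results concern particular procedures. Bounds for whole equivariant classes, such as those of Davies and Gather [7], do not involve a false positive rate. To our knowledge, it has not been determined whether the halfspace trade-off is forced by the information the procedure uses.

That information consists of the *signs*, or directions, of the observations as seen from the point being classified, taken up to a linear transformation. The same is true of simplicial depth [16], and of identifiers obtained by inverting affine invariant sign tests such as those of Hodges [12] and Randles [18]. We call all such procedures *sign identifiers* and find the optimal trade-off over the whole class, assuming only measurability. At the normal model, the best asymptotic MBP is

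$$
\min_{s>0}\ \mathrm{TV}\!\left(\frac{r_\alpha+Z}{\chi_{d-1}},\ \frac{s}{\chi_{d-1}}\right).
$$

Here TV is total variation distance between laws, and $Z$ is standard normal and independent of the chi variable $\chi_{d-1}$.

The obstruction is geometric. From nearby, a data cloud is seen in perspective. From far away, after a linear magnification that a sign identifier cannot notice, it is seen in parallel projection. Masking occurs once enough observations can be replaced to turn the second picture into the first.

Section 2 provides definitions. In Section 3 we establish the general trade-off, solve it at the normal model, construct an optimal outlyingness function, and identify the senses in which halfspace depth cannot be improved. Section 4 gives a numerical illustration.

Several ingredients are borrowed. Breakdown bounds by indistinguishability, and their attainment by minimum distance methods, follow Donoho and Liu [10]. The linear invariance of the angular central Gaussian family is treated by Tyler [20]. Our outlyingness function is related in spirit to generalized quantiles [11] and to angle-based outlier detection [15].

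## 2 Sign identifiers and views of a distribution

Throughout, $d\ge2$ and $m=d-1$. Points of $\mathbb R^d$ are written $(t,y)\in\mathbb R\times\mathbb R^m$. Put $S(z)=z/\|z\|$ and $S(0)=0$.

**Masking breakdown.** An identifier assigns to each sample $\mathbb X_N=(X_1,\dots,X_N)$ a *nonoutlier region* $K(\mathbb X_N)\subset\mathbb R^d$. It *breaks down with $k$ replacements* if the union of the regions $K(\mathbb X_{N,k})$ is unbounded, where $\mathbb X_{N,k}$ ranges over samples differing from $\mathbb X_N$ in at most $k$ entries. This is the criterion in [5, Theorem 3.1]. The MBP $\varepsilon_M(\mathbb X_N)$ is the least such $k\ge0$ divided by $N$, or $1$ if there is none.

The *false positive rate* at $G$ is $P(X\notin K(\mathbb X_N))$, for $X,X_1,\dots,X_N$ independent with law $G$. A sequence of identifiers has *asymptotic MBP at least $\varepsilon$ at $G$* if $P_G(\varepsilon_M(\mathbb X_N)\ge\varepsilon-\delta)\to1$ for every $\delta>0$.

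**Sign identifiers.** These are the identifiers of the form

$$
x\in K(\mathbb X_N)\iff \big(S(X_1-x),\dots,S(X_N-x)\big)\in\mathcal A,
$$

with $\mathcal A$ a Borel set invariant under $(\xi_i)\mapsto(S(A\xi_i))$ for every nonsingular matrix $A$. Let $\mathcal A^{(k)}$ be the set of sign arrays differing from a member of $\mathcal A$ in at most $k$ entries. It is invariant too. This set and the breakdown event are analytic, hence universally measurable.

A pair $(\alpha,\varepsilon)\in(0,1)^2$ is *attainable at $G$* if some sequence of sign identifiers has, at $G$, false positive rates with upper limit at most $\alpha$ and asymptotic MBP at least $\varepsilon$.

**Views.** Let $X$ have an absolutely continuous law $G$. The *view from $x$* is the law $\mu_{x,G}$ of $S(X-x)$. For a law $\mu$ on the unit sphere, $A\mu$ denotes its image under $\xi\mapsto S(A\xi)$. We identify cones with their traces on the sphere.

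For orthogonal $U$, write $UX=(T,Y)$ and let $\nu^U$ be the law of $S(1,Y)$. The *views from infinity* form the set

$$
\mathcal V(G)=\{A\nu^U: A\text{ nonsingular},\ U\text{ orthogonal}\}.
$$

The quantity that governs masking is

$$
\Delta(x,G)=\inf_{\nu\in\mathcal V(G)}\mathrm{TV}(\mu_{x,G},\nu),
\qquad \mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|.
$$

**Lemma 2.1** *Let $x=-\rho U'e_1$ and $A=\mathrm{diag}(1/\rho,I_m)\,U$. Then $\mathrm{TV}(A\mu_{x,G},\nu^U)\to0$ as $\rho\to\infty$, uniformly in $U$. In particular, $\Delta(x,G)\to0$ as $\|x\|\to\infty$.*

*Proof.* We have $A(X-x)=(1+T/\rho,Y)$. For $T>-\rho$, this has the same sign as $(1,Y/(1+T/\rho))$. If $f$ is the density of $UX$, then on that event the pair $(T,Y/(1+T/\rho))$ has subdensity

$$
(1+t/\rho)^m f\big(t,(1+t/\rho)y\big)\,1\{t>-\rho\}.
$$

For continuous $f$ with compact support, this tends to $f$ in $L^1$, uniformly over orthogonal transformations of $f$. The general case follows by approximation, since the displayed operation on $f$ is an $L^1$ contraction. □

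## 3 Optimal masking breakdown points

### 3.1 A bound for all sign identifiers

**Theorem 3.1** *Let $G,G'$ be absolutely continuous, $x\in\mathbb R^d$, $\nu\in\mathcal V(G')$, and $\tau=\mathrm{TV}(\mu_{x,G},\nu)$. For every sign identifier and $0\le k\le N$,*

$$
P_{G'}(\text{breakdown with }k\text{ replacements})\ \ge\ \nu^{N}(\mathcal A^{(k)})\ \ge\ P_G\big(x\in K(\mathbb X_N)\big)-P\big(\mathrm{Bin}(N,\tau)>k\big).\tag{1}
$$

*Consequently, for every $h>0$,*

$$
P_{G'}\big(\varepsilon_M(\mathbb X_N)\le\tau+h/\sqrt N\big)\ \ge\ P_G\big(x\in K(\mathbb X_N)\big)-e^{-2h^2}.\tag{2}
$$

*Proof.* By Lemma 2.1, there are points $x_n$ with $\|x_n\|\to\infty$ and nonsingular $A_n$ such that $A_n\mu_{x_n,G'}\to\nu$ in total variation. Let $E_n$ be the event that the signs seen from $x_n$ belong to $\mathcal A^{(k)}$. By invariance, $P_{G'}(E_n)\to\nu^N(\mathcal A^{(k)})$.

On $E_n$, at most $k$ replacements make $x_n$ a nonoutlier. Breakdown therefore occurs whenever infinitely many $E_n$ occur, and this has probability at least $\lim P_{G'}(E_n)$. This proves the first inequality in (1).

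For the second, take $N$ independent maximal couplings of $\mu_{x,G}$ and $\nu$. The two resulting arrays differ in $\mathrm{Bin}(N,\tau)$ entries. Hoeffding's inequality then gives (2). □

### 3.2 The attainable pairs

**Theorem 3.2** *For absolutely continuous $G$, the pair $(\alpha,\varepsilon)$ is attainable at $G$ if and only if*

$$
G\{x:\Delta(x,G)<\varepsilon\}\le\alpha.\tag{3}
$$

**Remark 3.1** (a) By Lemma 2.1, if $G$ has unbounded support, the best attainable MBP tends to zero with $\alpha$.

(b) Both restrictions on the class matter. The projection identifier is affine invariant but uses distances, and it has no such trade-off [5]. An orthogonally invariant rule based on signs can flag $x$ when a circular cone with apex $x$ and fixed aperture holds more than half the sample. Its MBP is at least $1/2$, and its asymptotic false positive rate tends to zero with the aperture. □

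*Proof of Theorem 3.2.* Suppose that $(\alpha,\varepsilon)$ is attainable. By (2) with $G'=G$, we have $P_G(x\in K(\mathbb X_N))\to0$ whenever $\Delta(x,G)<\varepsilon$. Integration over $x$ gives (3).

For the converse, let $\mathcal P_j$ be the class of unions of at most $j$ open simplicial cones with apex $0$. For any distribution $F$, put

$$
\Gamma_j(x,F)=\inf_{\nu\in\mathcal V(G)}\ \sup_{B\in\mathcal P_j}\{F(x+B)-\nu(B)\}.
$$

We claim that $\Gamma_j(x,G)\uparrow\Delta(x,G)$. The sequence is clearly increasing and bounded by $\Delta(x,G)$. Fix $c<\Delta(x,G)$, and consider the laws $A\nu^U$ with $\|A\|=1$, now allowing singular $A$. Since $A(1,Y)\ne0$ almost surely, these laws depend weakly continuously on $(A,U)$, which ranges over a compact set. For singular $A$ they are concentrated on a hyperplane, and so lie at distance $1$ from $\mu_{x,G}$.

Thus, for each $(A,U)$, regularity of measures gives a finite union $B$ of open simplicial cones with

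$$
\mu_{x,G}(B)-(A\nu^U)(\operatorname{cl}B)>c.
$$

By the portmanteau theorem, this inequality persists in a neighborhood of $(A,U)$. A finite subcover gives $\Gamma_j(x,G)\ge c$ for some $j$, proving the claim.

Let $F_N$ be the empirical distribution. The translates of the members of $\mathcal P_j$ form a VC class. We may therefore let $j_N\to\infty$ and $\eta_N\to0$ so slowly that, with probability tending to one,

$$
\sup_x|\Gamma_{j_N}(x,F_N)-\Gamma_{j_N}(x,G)|\le\eta_N.\tag{4}
$$

By the claim, there are $\delta_N\to0$ with $G\{x:\Delta(x,G)-\Gamma_{j_N}(x,G)+\eta_N>\delta_N\}\to0$. Define

$$
K(\mathbb X_N)=\{x:\Gamma_{j_N}(x,F_N)\ge\varepsilon-\delta_N\}.
$$

This is a sign identifier, since $\mathcal V(G)$ and $\mathcal P_j$ are invariant under nonsingular linear maps. The statistic is Borel, being an infimum of a jointly lower semicontinuous function over a $\sigma$-compact parameter set.

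Under (4), a flagged point either satisfies $\Delta(x,G)<\varepsilon$ or lies in the exceptional set above. The false positive rate is therefore at most $\alpha+o(1)$. After $k$ replacements, the statistic at $x$ is at most $\Delta(x,G)+\eta_N+k/N$. By Lemma 2.1, there is no breakdown when $k/N<\varepsilon-\delta_N-\eta_N$. □

### 3.3 The optimal MBP with $G$ multivariate normal

By affine invariance, it suffices to consider $G_0=N(0,I_d)$. Let $(Z,Y)\sim G_0$ and $\chi=\|Y\|$. For $r\ge0$ and $L>0$, define the concentration functions

$$
Q_r(L)=\max_{c>0}P\Big(c<\frac{r+Z}{\chi}<ce^L\Big),\qquad
Q_\infty(L)=\max_{c>0}P\Big(c<\frac1{\chi}<ce^L\Big).
$$

Evaluating $\Delta(x,G_0)$ requires a minimization over all nonsingular matrices. Our main result reduces this to one scalar parameter.

**Theorem 3.3** *We have $\Delta(x,G_0)=\Delta_d(\|x\|)$, where*

$$
\Delta_d(r)=\min_{s>0}\mathrm{TV}\Big(\frac{r+Z}{\chi},\frac s\chi\Big)=\max_{L>0}\{Q_\infty(L)-Q_r(L)\}.\tag{5}
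$$

*The function $\Delta_d$ is continuous and strictly decreasing. The pair $(\alpha,\varepsilon)$ is attainable at a nonsingular normal distribution if and only if $\varepsilon\le\Delta_d(r_\alpha)$.*

**Corollary 3.1** *(i) For fixed $d$, as $\alpha\to0$,*

$$
\Delta_d(r_\alpha)\sim\frac{c_d}{2\log(1/\alpha)},\qquad
c_d=\frac14\min_{b\in\mathbb R}E\big|(\chi^2-m)^2-2\chi^2-b(\chi^2-m)\big|>0.
$$

*(ii) For fixed $\alpha\in(0,1)$, as $d\to\infty$,*

$$
\Delta_d(r_\alpha)\to\mathrm{TV}\big(N(0,1),N(0,3)\big)=0.259\ldots.
$$

The optimum is attained by thresholding an explicit outlyingness function. Let $\sigma$ be the uniform law on the sphere. Let $\mathcal B$ be the class of open cones

$$
\big\{z:\ w'z>0,\ \ z'C_1z>(w'z)^2\exp\big(z'C_2z/(w'z)^2\big)\big\},
$$

with $w\in\mathbb R^d$ and $C_1,C_2$ symmetric. This class contains the open halfspaces with $0$ on their boundary and is invariant under nonsingular linear maps. For $0<\beta<1/2$, define the *solid angle outlyingness*

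$$
O_\beta(x,F)=\inf_{A\text{ nonsingular}}\ \sup\{F(x+B):B\in\mathcal B,\ (A\sigma)(B)<\beta\}.
$$

Thus $x$ is outlying if, in every coordinate system, much of the data is seen from $x$ within solid angle $\beta$. No location or scatter estimate is used. Thresholding $O_\beta(x,F_N)$ gives a sign identifier, Borel for the same reason as before.

**Theorem 3.4** *There is an absolute constant $c_0$ with the following property. Given $\alpha\in(0,1)$ and $h>0$, let $L$ attain the maximum in (5) at $r=r_\alpha$, and put*

$$
\beta=Q_0(L),\qquad \eta=\frac{c_0d^2+h}{\sqrt N},\qquad
K(\mathbb X_N)=\{x:O_\beta(x,F_N)\le Q_{r_\alpha}(L)+\eta\}.
$$

*For a sample from any nonsingular normal distribution, with probability at least $1-e^{-2h^2}$, every point of population Mahalanobis distance at most $r_\alpha$ is a nonoutlier and*

$$
\varepsilon_M(\mathbb X_N)\ge\Delta_d(r_\alpha)-2\eta.
$$

*In particular, the false positive rate is at most $\alpha+e^{-2h^2}$.*

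**Remark 3.2** The converse also holds in finite samples. By (2), any sign identifier that accepts a point at Mahalanobis distance $r_\alpha$ with probability at least $1-e^{-2h^2}$ has MBP at most $\Delta_d(r_\alpha)+h/\sqrt N$ with probability at least $1-2e^{-2h^2}$. □

### 3.4 Evaluation of the solid angle outlyingness

We compare the near and far views through the intermediate family $\{A\sigma\}$. This family is closed under linear maps, which will allow us to handle all matrices at once.

For $r\ge0$ and $s>0$, let $\mu_r$, $\nu_s$ and $\sigma_s$ be the laws of $S(r+Z,Y)$, $S(s,Y)$ and $S(sZ,Y)$, respectively. Then $\mu_{x,G_0}$ is a rotation of $\mu_{\|x\|}$, and $\mathcal V(G_0)=\{A\nu_1:A\text{ nonsingular}\}$.

On each open hemisphere, $t>0$ and $t<0$, use the chart $(t,y)\mapsto y/|t|$. Let $u$ be the squared norm of the chart coordinate. The chart density of $\mu_r$ is $f_r(u)$ on the upper hemisphere and $f_{-r}(u)$ on the lower, where

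$$
f_{\pm r}(u)=(2\pi)^{-d/2}e^{-r^2/2}\int_0^\infty\rho^m e^{-(1+u)\rho^2/2\pm r\rho}\,d\rho.
$$

In particular,

$$
f_{-r}\le e^{-r^2/2}f_0\le f_r,\qquad f_0(u)\propto(1+u)^{-d/2}.\tag{6}
$$

The chart density of $\sigma_s$ is $s^mf_0(s^2u)$ on both hemispheres. That of $\nu_s$ is $g_s(u)=s^m(2\pi)^{-m/2}e^{-s^2u/2}$ on the upper hemisphere and zero on the lower.

**Lemma 3.1** *For $r\ge0$, $\log f_r$ is strictly convex, and $f_r^{-2/d}$ is strictly increasing and convex.*

*Proof.* Put $a=d/2$ and $V(v)=(1+u)v/2-r\sqrt v$. Take expectations under the density proportional to $v^{a-1}e^{-V(v)}$ on $(0,\infty)$. The substitution $v=\rho^2$ gives $f_r'/f_r=-Ev/2$ and $f_r''/f_r=Ev^2/4$. Hence $f_r$ is strictly decreasing and strictly log-convex, and convexity of $f_r^{-1/a}$ amounts to

$$
a\,Ev^2\le(a+1)(Ev)^2.
$$

This is a moment inequality of Borell's type [4], and we prove it directly. Integration by parts gives $E[vV']=a$ and $E[v^2V']=(a+1)Ev$. Since $V'$ is nondecreasing, $v$ and $V'$ have nonnegative covariance under the size-biased law. That is, $E[v^2V']\,Ev\ge Ev^2\,E[vV']$, as required. □

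A *band of width $L$* is a subset $\{u_1<u<u_2\}$ of the upper hemisphere with $u_2=e^{2L}u_1$. The largest masses of such a band under $\mu_r$, $\nu_s$ and $\sigma_s$ are $Q_r(L)$, $Q_\infty(L)$ and $Q_0(L)$, respectively. Note that $0<Q_0(L)<1/2$.

For each of these laws, the upper chart density $f$ has $\psi=f^{-2/d}$ strictly increasing and convex. The subdensity of the log-radius $\ell=\frac12\log u$ is a constant multiple of

$$
u^{m/2}f(u)=\big(u^{m/d}/\psi(u)\big)^{d/2}.
$$

This tends to zero at both ends. It is strictly unimodal, because $u^{m/d}-c\psi(u)$ is strictly concave for each $c>0$. Hence:

> **Balance criterion.** A band has the largest mass among bands of its width if and only if $u^{m/2}f(u)$ takes equal values at its two ends.

**Lemma 3.2** *For each $L>0$, the function $r\mapsto Q_r(L)$ is $1$-Lipschitz and strictly increasing on $[0,\infty)$.*

*Proof.* The Lipschitz bound follows from $\mathrm{TV}(r+Z,r'+Z)\le|r-r'|$. Write

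$$
Q_r(L)=E\{\Phi(c_2\chi-r)-\Phi(c_1\chi-r)\},
$$

with $c_1$ optimal and $c_2=e^Lc_1$. With $\phi=\Phi'$, stationarity in $c_1$ gives

$$
E[c_1\chi\,\phi(c_1\chi-r)]=E[c_2\chi\,\phi(c_2\chi-r)].
$$

The ratio $E[c\chi\,\phi(c\chi-r)]/E\phi(c\chi-r)$ is the mean of the density proportional to $\rho^{m-1}e^{-\rho^2/(2c^2)}\phi(\rho-r)$ on $(0,\infty)$. By monotone likelihood ratio, this mean increases strictly with $c$. Therefore $E\phi(c_1\chi-r)>E\phi(c_2\chi-r)$.

This says that the mass of the band optimal at $r$ has a positive derivative in $r$ at that point. So $Q_{r'}(L)>Q_r(L)$ for all $r'>r$ close enough to $r$, and continuity completes the proof. □

Since $O_\beta(x,G)$ depends only on the view, we also write it as $O_\beta(\mu_{x,G})$. From the definition,

$$
O_\beta(A\mu)=O_\beta(\mu),\qquad |O_\beta(\mu)-O_\beta(\nu)|\le\mathrm{TV}(\mu,\nu).\tag{7}
$$

**Lemma 3.3** *Let $L>0$ and $\beta=Q_0(L)$. Then*

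*(i) $O_\beta(\mu_r)\le Q_r(L)$ for every $r\ge0$;*

*(ii) $O_\beta(\nu_1)\ge Q_\infty(L)$.*

*Proof.* (i) Let $I=\{u_1<u<u_2\}$ be a band of width $L$ with $\mu_r(I)=Q_r(L)$. Let $a+bu$ be the affine function agreeing with $f_r^{-2/d}$ at $u_1$ and $u_2$. Then $b>0$. By the balance criterion, $au^{-m/d}+bu^{1/d}$ takes equal values at $u_1$ and $u_2$, which forces $a>0$.

It follows that $\tilde f(u)=(a+bu)^{-d/2}$ is the chart density of $M\sigma_s$, for $s^2=b/a$ and some $M>0$. The band $I$ is balanced for $\tilde f$ too, so $\sigma_s(I)=\beta$.

On the upper hemisphere, Lemma 3.1 gives $f_r\ge\tilde f$ on $I$ and $f_r\le\tilde f$ off $I$. On the lower hemisphere, we claim that $f_{-r}\le\tilde f$ everywhere. For $u\notin[u_1,u_2]$, this follows from $f_{-r}\le f_r$. For the remaining $u$, note that by (6) the affine function $(e^{-r^2/2}f_0)^{-2/d}$ is at least $a+bu$ at $u_1$ and $u_2$, hence between them. There we obtain $f_{-r}\le e^{-r^2/2}f_0\le\tilde f$.

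Consequently, $I$ maximizes $\mu_r(B)-M\sigma_s(B)$ over all Borel sets $B$. If $\sigma_s(B)<\beta=\sigma_s(I)$, then $\mu_r(B)\le\mu_r(I)=Q_r(L)$. Since $\sigma_s$ is a linear image of $\sigma$, (i) follows.

(ii) Fix a nonsingular $A$. On the upper hemisphere, $\nu_1$ has the standard normal chart density $\gamma$, and $A\sigma$ has chart density

$$
q(y)\propto\|A^{-1}(1,y)\|^{-d},\qquad \int q=\tfrac12.
$$

Complete the square in $\|A^{-1}(1,y)\|^2$. A volume-preserving affine change of $y$ then turns $q$ into the chart density $q^*$ of some $\sigma_s$.

We now use a standard rearrangement argument. The superlevel sets of $q$ and $q^*$ have equal volumes, and those of $q^*$ and $\gamma$ are concentric balls. Hence, for every $M>0$,

$$
\int\min(\gamma,Mq)=\int_0^\infty\mathrm{vol}\big(\{\gamma>v\}\cap\{Mq>v\}\big)\,dv\le\int\min(\gamma,Mq^*).\tag{8}
$$

The cone $B_M$ corresponding to $\{\gamma>Mq\}$ belongs to $\mathcal B$, as is seen by raising this inequality to the power $2/d$. The ratio $\gamma/q$ is positive, real analytic, and vanishes at infinity, so its level sets are null. Thus $(A\sigma)(B_M)$ decreases continuously from $1/2$ to $0$. Choose the largest $M$ with $(A\sigma)(B_M)=\beta$.

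Let $J$ be a band of width $L$ with $\nu_1(J)=Q_\infty(L)$. Then $\sigma_s(J)\le\beta$, and (8) gives

$$
\nu_1(B_M)-M\beta=\int(\gamma-Mq)_+\ \ge\ \int(\gamma-Mq^*)_+\ \ge\ \nu_1(J)-M\sigma_s(J)\ \ge\ Q_\infty(L)-M\beta.
$$

So $\nu_1(B_M)\ge Q_\infty(L)$. For $M'>M$ we have $(A\sigma)(B_{M'})<\beta$, and $\nu_1(B_{M'})\uparrow\nu_1(B_M)$ as $M'\downarrow M$. Since $A$ was arbitrary, (ii) follows. □

### 3.5 Proofs for the normal model

*Proof of Theorem 3.3.* Let $r=\|x\|$. By (7) and Lemma 3.3, for every nonsingular $A$ and every $L>0$,

$$
\mathrm{TV}(\mu_r,A\nu_1)\ge Q_\infty(L)-Q_r(L).\tag{9}
$$

We find $s$ and $L$ for which equality holds with $A\nu_1=\nu_s$.

Let $p$ be the density of $\log\chi$. The log-radius has density $p(\ell+\theta)$ under $\nu_s$, where $\theta=\log s$. Under $\mu_r$, on the upper hemisphere, it has subdensity

$$
p_r(\ell)=E\big[p(\ell+\log(r+Z));\ Z>-r\big].
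$$

Thus

$$
\mathrm{TV}(\mu_r,\nu_s)=\mathrm{TV}\Big(\frac{r+Z}\chi,\frac s\chi\Big)=\int\big(p(\ell+\theta)-p_r(\ell)\big)_+\,d\ell=:\tau(\theta).
$$

The function $\tau$ is continuous, is less than $1$, and tends to $1$ as $|\theta|\to\infty$. Fix a minimizer $\theta$.

By Lemma 3.1, $\log(g_s/f_r)$ is strictly concave in $u$, and by (6) it tends to $-\infty$. Also, $p$ has greater total mass than $p_r$. Hence $\{\ell:p(\ell+\theta)>p_r(\ell)\}$ is a nonempty interval $(\ell_1,\ell_2)$ with $-\infty\le\ell_1<\ell_2<\infty$, and the two functions agree at no more than two points. Translation of $p$ is differentiable in $L^1$, so

$$
0=\tau'(\theta)=p(\ell_2+\theta)-p(\ell_1+\theta).
$$

This forces $\ell_1>-\infty$, and shows that the interval is a balanced band for $\nu_s$. The two densities agree at its ends, so it is balanced for $\mu_r$ as well. With $L=\ell_2-\ell_1$, the balance criterion gives $\tau(\theta)=Q_\infty(L)-Q_r(L)$. Together with (9), this proves (5) and $\Delta(x,G_0)=\Delta_d(r)$.

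Since the maximum in (5) is attained, Lemma 3.2 shows that $\Delta_d$ is continuous and strictly decreasing. Condition (3) therefore reduces to $\varepsilon\le\Delta_d(r_\alpha)$. □

*Proof of Theorem 3.4.* We use two published bounds.

- If membership in a class of sets with $n$ real parameters can be decided by $O(n)$ arithmetic operations and comparisons and one exponentiation, the class has VC dimension $O(n^2)$ ([13]; see [1, Theorem 8.14]).
- Over a class of VC dimension $v$, the supremum of $|F_N-G|$ is at most $(c\sqrt v+h)/\sqrt N$ with probability at least $1-e^{-2h^2}$, for an absolute constant $c$ [8, Chapters 2–4].

The sets $x+B$, with $x\in\mathbb R^d$ and $B\in\mathcal B$, satisfy the first condition with $n=O(d^2)$. For suitable $c_0$, with probability at least $1-e^{-2h^2}$, we therefore have

$$
\sup_x|O_\beta(x,F_N)-O_\beta(x,G_0)|\le\eta.
$$

Assume this event. For $\|x\|\le r_\alpha$, Lemmas 3.3(i) and 3.2 give

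$$
O_\beta(x,F_N)\le Q_{\|x\|}(L)+\eta\le Q_{r_\alpha}(L)+\eta,
$$

so $x$ is a nonoutlier.

By (7) and Lemma 3.3(ii), after any $k$ replacements the sample outlyingness of any $x$ is at least

$$
Q_\infty(L)-\Delta_d(\|x\|)-\eta-k/N.
$$

Suppose that $k/N<\Delta_d(r_\alpha)-2\eta$. Since $\Delta_d(\|x\|)\to0$, this bound exceeds the threshold outside a ball that does not depend on the replacements. So there is no breakdown. □

*Proof of Corollary 3.1.* (i) We have $p(\ell)\propto\exp(m\ell-e^{2\ell}/2)$, and all derivatives of $p$ are integrable. Let $W=\log(1+Z/r)$. Restrict expectations to $|Z|\le r/2$, whose complement has exponentially small probability. Then

$$
EW=-\frac1{2r^2}+O(r^{-3}),\qquad EW^2=\frac1{r^2}+O(r^{-3}),\qquad E|W|^3=O(r^{-3}).
$$

Taylor's formula in $L^1$ gives

$$
p_r(\cdot-\log r)=p+\frac{p''-p'}{2r^2}+O(r^{-3}).
$$

By the preceding formula for $\tau$,

$$
\Delta_d(r)=\tfrac12\min_\theta\|p(\cdot+\theta)-p_r(\cdot-\log r)\|_1+\tfrac12\Phi(-r).
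$$

Since $\|p(\cdot+\theta)-p\|_1\ge c\min(|\theta|,1)$ for some $c>0$, a minimizing $\theta$ is $O(r^{-2})$. Expanding in $\theta$ yields

$$
\Delta_d(r)=\frac1{4r^2}\min_b\|p''-bp'\|_1+O(r^{-3}).
$$

With $u=e^{2\ell}$, we have $p'/p=m-u$ and $p''/p=(u-m)^2-2u$. This identifies $c_d$, which is positive because $p'$ and $p''$ are linearly independent. Finally, $r_\alpha^2\sim2\log(1/\alpha)$.

(ii) Here $r_\alpha^2/m\to1$ and $P(Z\le-r_\alpha)\to0$. The variables $\sqrt{2m}\log(\chi/\sqrt m)$ and $\sqrt{2m}\log(1+Z/r_\alpha)$ converge in law to independent $N(0,1)$ and $N(0,2)$ variables. The limits are continuous, so interval probabilities converge uniformly. By (5),

$$
\Delta_d(r_\alpha)\to\max_{v>0}\ 2\{\Phi(v)-\Phi(v/\sqrt3)\}.
$$

The maximum occurs at $v^2=\frac32\log3$ and equals $\mathrm{TV}(N(0,1),N(0,3))$. □

### 3.6 Optimality of the halfspace identifier

The protection in Theorem 3.4 is guaranteed when the uncontaminated data are normal. We now require protection for other data as well. Let $D_{\mathrm H}(x,\mathbb X_N)$ be the sample halfspace depth, the least fraction of observations in a closed halfspace containing $x$.

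**Theorem 3.5** *(i) Fix $0\le k<N$. If a sign identifier has MBP greater than $k/N$ at Lebesgue almost every sample, then for every $x$ and almost every sample,*

$$
x\in K(\mathbb X_N)\ \Longrightarrow\ D_{\mathrm H}(x,\mathbb X_N)>k/N.
$$

*The halfspace identifier with region $\{D_{\mathrm H}>k/N\}$ has MBP greater than $k/N$ at every sample. It therefore has the smallest false positive rate among these identifiers, simultaneously at all absolutely continuous distributions.*

*(ii) Suppose that a sequence of sign identifiers has false positive rates at $G_0$ with upper limit at most $\alpha\in(0,1)$. Suppose also that it has asymptotic MBP at least $\varepsilon$ at every scale mixture of $G_0$ whose scale is bounded away from $0$ and $\infty$. Then $\varepsilon\le\Phi(-r_\alpha)$, and halfspace identifiers attain this bound.*

*Proof.* (i) By (1), $\nu^N(\mathcal A^{(k)})=0$ for every $\nu\in\mathcal V(G_0)$. Depth at most $k/N$ means that some open hemisphere contains at least $N-k$ of the signs. That hemisphere can be chosen from a fixed countable dense family.

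If the assertion fails, there are therefore an open hemisphere $H$ and an index set $J$ of size $N-k$ with

$$
\sigma^N\big(\mathcal A\cap\{\xi_i\in H\text{ for all }i\in J\}\big)>0.
$$

By Fubini's theorem, the arrays in $H^J$ that can be completed to a member of $\mathcal A$ have positive measure. Some rotation $\nu$ of $\nu_1$ has a positive density on $H$. Then $\nu^N(\mathcal A^{(k)})>0$, a contradiction.

For the halfspace identifier, a point outside the convex hull of $\mathbb X_N$ has depth at most $k/N$ after $k$ replacements. Hence there is no breakdown.

(ii) Let $r=\|x\|$ satisfy $\Phi(-r)<\varepsilon$. Choose $\delta\in(0,1)$ with $P(r+Z\notin[\delta,1/\delta])<\varepsilon$. Let $W$ have the law of $r+Z$ conditioned on $[\delta,1/\delta]$. Let $G'$ be the law of $X/W$, where $X\sim G_0$ is independent of $W$.

One view from infinity of $G'$ is the law of $S(1,Y/W)=S(W,Y)$. Its total variation distance from $\mu_r$ is less than $\varepsilon$. By (2), $P_{G_0}(x\in K(\mathbb X_N))\to0$. Thus $G_0\{x:\Phi(-\|x\|)<\varepsilon\}\le\alpha$, which gives $\varepsilon\le\Phi(-r_\alpha)$.

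For attainment, take $k=\lfloor N\Phi(-r_\alpha)\rfloor$ in (i). Under $G_0$, the sample depth converges uniformly to $\Phi(-\|x\|)$ almost surely [9], so the false positive rate tends to $\alpha$. □

### 3.7 Conclusions and comments

At the normal model, no sign identifier escapes a trade-off between masking and false positives. The unavoidable trade-off is, however, far milder than that of halfspace depth. In fixed dimension, the optimal MBP has order $1/\log(1/\alpha)$, while $\Phi(-r_\alpha)\le\alpha/2$.

In high dimension, the optimum also exceeds the MBP of the Mahalanobis spatial identifier, although that procedure has the help of a scatter estimate. Its population threshold at $G_0$ is

$$
\lambda=E\frac{r_\alpha+Z}{\sqrt{(r_\alpha+Z)^2+\chi^2}},
$$

which tends to $1/\sqrt2$ as $d\to\infty$. Its asymptotic MBP is at most $(1-\lambda)/2$ by [5, Corollary 3.1]. For fixed $\alpha$, the comparison is as follows.

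| Identifier | Asymptotic MBP at the normal model | Limit as $d\to\infty$ |
|---|---|---|
| Halfspace | at most $\Phi(-r_\alpha)$ | $0$, exponentially fast |
| Mahalanobis spatial | at most $(1-\lambda)/2$ | at most $0.146\ldots$ |
| Optimal sign identifier | $\Delta_d(r_\alpha)$ | $0.259\ldots$ |

Theorem 3.5 makes the suggestion of Dang and Serfling precise within this class. Estimates of location and scale are not needed for substantial masking protection at the normal model. It is the demand for protection over a nonparametric family that forces exactly the halfspace trade-off.

We do not provide an efficient algorithm for $O_\beta$, and our results concern replacement contamination only.

## 4 A brief numerical illustration

The experiment in [5] uses $d=2$ and $\alpha=0.01$, so that $r_\alpha^2\approx9.21$. Numerically, the maximum in (5) occurs near $L=\log6$, where $Q_\infty(L)\approx0.694$ and $Q_{r_\alpha}(L)\approx0.646$. Hence $\Delta_2(r_\alpha)\approx0.048$, about forty times the halfspace value $0.0012$. This is still well below the 15% contamination of that experiment. In large samples, no sign identifier with this false positive rate is protected against worst-case contamination at that level.

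Dang and Serfling also consider contamination $\varepsilon_N=c/\sqrt N$ with false positive rate $\alpha_N=\delta\varepsilon_N$, for a small fixed $\delta$. The halfspace MBP is then at most $\delta\varepsilon_N/2+1/N$, which eventually falls below the contamination it must withstand. For fixed $d$ and normal data, apply Theorem 3.4 with $h=\sqrt{\log N}$, together with Corollary 3.1(i). The solid angle identifier has false positive rate at most $\alpha_N+N^{-2}$ and, with probability at least $1-N^{-2}$,

$$
\varepsilon_M(\mathbb X_N)\ge\frac{c_d+o(1)}{\log N}.
$$

This exceeds $\varepsilon_N$ by a factor tending to infinity.
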